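# Mutual Information by Adaptive Partitioning: Consistency and Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mutual information estimates of Fraser and Swinney and of Darbellay and Vajda cut the space of ranks recursively, and stop cutting a cell when a chi-square test of fixed level finds its data uniform. Their consistency has been an open question. Since the level does not tend to zero, one might expect false splits to inflate the estimate. We show that this does not happen in the limit, whatever the level and whatever the distribution with continuous marginals. When the information is finite, the estimate is strongly consistent if no dyadic cell hides its nonuniformity from the test, and otherwise it is not even weakly consistent. Letting the test look further ahead in cells with more points gives strong consistency without this condition. For smooth nondegenerate bivariate copulas, the one-step rule converges at rate $n^{-1/2}$ if and only if its level is below $1/4$. It is then asymptotically normal around an explicit log-periodic bias.

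*Index Terms* — Mutual information, adaptive partitioning, stopping rules, ranks, strong consistency, asymptotic normality, nonparametric estimation.

*2020 Mathematics Subject Classification*: 62G05, 62G20, 94A17.

## 1 Introduction

### 1.1 The problem

This paper studies a classical way of learning the strength of a dependence from data. Let $\mathbf X=(X^{(1)},\dots,X^{(d)})$, $d\ge2$, have continuous marginal distribution functions $F_1,\dots,F_d$. Denote by $\mu$ the law of $\mathbf U=(F_1(X^{(1)}),\dots,F_d(X^{(d)}))$, that is, the copula, and by $\lambda$ the Lebesgue measure on $(0,1]^d$. We wish to estimate
$$I=\int c\log c\,\mathrm d\lambda ,$$
where $c$ is the density of $\mu$. If there is no density, $I=\infty$. This is the Kullback–Leibler divergence between the law of $\mathbf X$ and the product of its marginals, and for $d=2$ it is the mutual information. The data are i.i.d. copies $\mathbf X_1,\dots,\mathbf X_n$ of $\mathbf X$. An estimate $\hat I_n$ is weakly consistent if $\hat I_n\to I$ in probability, and strongly consistent if the convergence is almost sure.

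Fraser and Swinney (1986), Darbellay and Vajda (1999) and Darbellay (1999) proposed to cut every axis at its median, to cut each resulting cell in the same manner, and to continue as long as a chi-square test detects structure in the cell. The estimate is the empirical information of the final partition. The method is fast, needs no bandwidth, and is invariant under increasing transformations of the coordinates. It is used in time series analysis (see Papana and Kugiumtzis, 2009) and for learning gene networks (Lachmann et al., 2016). We ask whether it converges to $I$, and how fast.

### 1.2 Local stopping rules

Darbellay and Vajda showed that $I$ can be approximated arbitrarily well, in probability, on suitable partitions. This does not settle what happens on the partition selected by the test, and Silva and Narayanan (2012) mention the strong consistency of the estimate as an open problem.

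The available consistency theorems for partitioning estimates of information control the partition through the total sample size. Györfi and van der Meulen (1987) use a mesh that shrinks with $n$. Wang, Kulkarni and Verdú (2005) and Silva and Narayanan (2010), building on Lugosi and Nobel (1996), make the number of points per cell grow with $n$. Silva and Narayanan (2012) add a pruning step with a penalty depending on $n$. Outside the partitioning family, there are efficient nearest neighbor estimates of entropy for smooth densities (Berrett, Samworth and Yuan, 2019). None of these results covers a rule in which every cell applies the same test, at the same level, to its own points.

Such rules are called cellular by Biau and Devroye (2013), who construct consistent cellular classifiers. We use two of their devices: a lookahead that grows with the number of points in the cell (Section 4), and conditioning on the points that define the cuts (Section 6). The closest analysis of a test of fixed level is that of Devroye and Hamdan (2022). They obtain the $L_1$ rate $n^{-1/3}$ for bounded monotone densities on $[0,1]$, and compare the false splits with a subcritical Galton–Watson tree. In our problem there is no shape constraint, the cuts are data-dependent, the functional is unbounded, and the false splits may be supercritical.

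## 2 Adaptive partitioning estimates

### 2.1 Definition

Implementations differ in details such as rounding and the minimal cell size. We work with the following common form.

Put $b=2^d$. A *cell* of level $j\ge 0$ is a cube $\prod_{k=1}^d(a_k2^{-j},(a_k+1)2^{-j}]$ contained in $(0,1]^d$, with integer $a_k$. The $b^k$ cells of level $j+k$ inside a cell $C$ of level $j$ form the set $\mathcal P_k(C)$, and those of $\mathcal P_1(C)$ are its children.

Let $\mathbf V_i$ be the vector of coordinatewise ranks of $\mathbf X_i$, divided by $n$, and let $N(C)$ be the number of $\mathbf V_i$'s in $C$. Let $\lambda_n$ be the uniform law on $\{1/n,\dots,1\}^d$, which is the product of the empirical marginals of the $\mathbf V_i$'s. A *tree* is obtained from the root $(0,1]^d$ by splitting, finitely many times, a leaf into its $b$ children. Its empirical information is
$$\hat I(T)=\sum_{C\text{ leaf of }T}\frac{N(C)}n\log\frac{N(C)}{n\lambda_n(C)},$$
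where empty leaves contribute $0$.

The test uses the statistics
$$\chi^2_k(C)=\sum_{C'\in\mathcal P_k(C)}\frac{\big(N(C')-b^{-k}N(C)\big)^2}{b^{-k}N(C)} .$$
Fix an integer $N_0\ge2$, thresholds $t_1,t_2,\dots\in(0,\infty)$, and a nondecreasing *lookahead* $\ell:\mathbb N\to\{1,2,\dots\}$.

> **Rule.** The cell $C$ is *rejected* if $N(C)\ge N_0$ and $\chi_k^2(C)>t_k$ for some $k\le\ell(N(C))$. Starting from the root, split every rejected node.

The resulting tree $T_n$ is finite, because a cell containing two points has side larger than $1/n$. The estimate is $\hat I_n=\hat I(T_n)$. The classical procedures have $\ell\equiv1$ or $\ell\equiv2$. A usual choice for $d=2$ is $\ell\equiv1$ and $t_1=7.81$, the $5\%$ point of the chi-square law with three degrees of freedom.

### 2.2 Can a test of fixed level give a consistent estimate?

There are two dangers. The first is to stop too late. Uniform cells are rejected with a probability that does not vanish, and when this probability is large the false splits multiply from one generation to the next. If a positive fraction of the data ended up in leaves with few points, the estimate could remain biased upward.

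The second danger is to stop too early, since a cell may look uniform for $\ell$ generations and have structure further down. It turns out that only this second danger affects consistency, while the first decides whether the parametric rate is attained. Sections 3 and 4 state the results. The proofs are in Sections 5 and 6, and some technical estimates are deferred to Section 7.

## 3 Bounded lookahead

Assume in this section that $\ell(N)=\ell$ for all large $N$. Call a cell $C$ *balanced* if all cells of $\mathcal P_\ell(C)$ have the same $\mu$-measure. Call it *blind* if it is balanced although the restriction of $\mu$ to $C$ is not a multiple of $\lambda$.

**Theorem 3.1** *Assume that the lookahead is bounded and that the marginals of $\mathbf X$ are continuous. The following statements hold for every choice of the thresholds.*

*(i) $\limsup_{n}\hat I_n\le I$ almost surely.*

*(ii) If there is no blind cell, then $\hat I_n\to I$ almost surely, whether $I$ is finite or not.*

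*(iii) If there is a blind cell and $I<\infty$, then $\liminf_n\mathbb P\{\hat I_n\le I-\varepsilon\}>0$ for some $\varepsilon>0$.*

Thus, for $I<\infty$, weak consistency, strong consistency and the absence of blind cells are equivalent.

**Remark 3.1** Let $d=2$. If $c$ is positive and smooth on $(0,1)^2$ and $\partial_1\partial_2\log c$ has no zero, then the masses of the four children of any cell have a cross-product ratio different from $1$. Hence no cell is balanced. Since independence produces no blind cell either, the estimate is strongly consistent for every nondegenerate bivariate normal law.

**Remark 3.2** Blind cells occur for very regular laws. The root is blind for $c(\mathbf u)=1+\frac12\sin(2^{\ell+1}\pi u_1)\sin(2^{\ell+1}\pi u_2)$. They are nevertheless exceptional. If a copula $\nu$ has no balanced cell, then neither has $(1-\theta)\mu+\theta\nu$ for all but countably many $\theta$, because each cell is balanced for at most one $\theta$.

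We turn to the rate of convergence of the one-step bivariate rule, that is, $d=2$, $\ell\equiv1$ and $t_1=t$. Let $\xi_s$ be a chi-square variable with three degrees of freedom and noncentrality $s\ge0$, so that $\mathbb E\xi_s=3+s$. Define
$$p(s)=\mathbb P\{\xi_s>t\},\qquad \tau(s)=\mathbb E\big[\xi_s\mathbf 1_{[\xi_s>t]}\big],\qquad \Pi(s)=\prod_{k\ge1}p(16^ks),$$
and
$$\psi(s)=\tfrac12\big(\tau(s)\Pi(s)-s\big).$$
The level of the test is $\alpha=p(0)$. With $w=|\nabla c|^2/(16c)$, set
$$B(x)=\frac1{\sqrt x}\sum_{j\in\mathbb Z}4^j\int\psi\big(x16^{-j}w\big)\,\mathrm d\lambda,\qquad x>0 .$$

**Theorem 3.2** *Consider the one-step bivariate rule. Assume that $c$ is positive and twice continuously differentiable on $[0,1]^2$, that $\nabla c$ and $\partial_1\partial_2c$ have no common zero, and that there is no blind cell.*

*(i) If $\alpha<1/4$, then $B$ is bounded, $B(16x)=B(x)$, and*
$$\sqrt n\,(\hat I_n-I)-B(n)\ \to\ \mathcal N\big(0,\operatorname{Var}\log c(\mathbf U)\big)\quad\text{in distribution}.$$

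*(ii) If $\alpha\ge1/4$, then $\sqrt n\,(\hat I_n-I)\to+\infty$ in probability.*

*(iii) There is a number $\alpha^\star\in(0,1/4)$, which does not depend on $c$, such that $\int_1^{16}B(x)\,\mathrm dx/x$ is negative for $\alpha<\alpha^\star$, zero for $\alpha=\alpha^\star$, and positive for $\alpha^\star<\alpha<1/4$.*

**Remark 3.3** For a positive $C^2$ density on $[0,1]^2$, the last two assumptions hold whenever $\partial_1\partial_2\log c$ has no zero. Examples are the Frank copulas with nonzero parameter and the densities $1+\theta(1-2u_1)(1-2u_2)$, $0<|\theta|<1$. By (iii), confidence intervals that ignore $B$ are off center at the scale $n^{-1/2}$ along a subsequence, at every level other than possibly $\alpha^\star$.

## 4 Growing lookahead

The obstruction in Theorem 3.1 disappears when cells with many points look further ahead. The rule still makes no use of $n$.

**Theorem 4.1** *Assume that $\ell(N)\to\infty$ as $N\to\infty$, and that $t_k\ge2b^k$ for all $k$. Then $\hat I_n\to I$ almost surely for every distribution with continuous marginals, including those with $I=\infty$.*

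The lookahead may grow arbitrarily slowly. By Theorem 3.1(iii) and Remark 3.2, it cannot stay bounded. For $d=2$ one may take $t_1=8$, which is close to the usual threshold.

From a technical point of view, the difficulty in Theorems 3.1 and 4.1 is that nothing is known about $c$ beyond $\int c\log c<\infty$. Moreover, for $d=2$, passing to ranks moves the points by about $n^{-1/2}$, which is the size of the cells in which overfitting would occur. We therefore avoid all local analysis of $c$. A coarse partition already accounts for nearly all of $I$, and we show that this leaves too little likelihood for the fine structure of the ranks to differ much from that of uniform noise.

Our results do not cover marginals with atoms. The limit law is proved only under the assumptions of Theorem 3.2, which exclude unbounded copula densities.

## 5 Proof of Theorems 3.1 and 4.1

### 5.1 Notation and preliminary results

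Throughout this section, the rule satisfies the assumptions of either theorem. Let $\mathbf U_i$ be the image of $\mathbf X_i$ under the marginal distribution functions, and let $N_U(C)$ be the number of $\mathbf U_i$'s in $C$. A cell is *occupied* if $N(C)\ge1$. Its *gain* is
$$G(C)=\sum_{C'\in\mathcal P_1(C)}N(C')\log\frac{N(C')\,\lambda_n(C)}{N(C)\,\lambda_n(C')}.$$
Finally, $I_k=\sum\mu(C)\log(\mu(C)/\lambda(C))$, where the sum is over the cells of level $k$.

**Fact 5.1**

*(i) $G(C)\ge0$, and $n\hat I(T)$ is the sum of the gains of the internal nodes of $T$.*

*(ii) $|N(C)-N_U(C)|$ is at most the sum, over the $2d$ faces $\{u_k=x\}$ of $C$, of $\big|\lfloor nx\rfloor-\#\{i:U_i^{(k)}\le x\}\big|$. In particular, $N(C)/n\to\mu(C)$ almost surely.*

*(iii) $I_k\uparrow I$.*

**Proof** Statement (i) follows from the log-sum inequality and telescoping. For (ii), note that the index sets $\{i:V_i^{(k)}\le x\}$ and $\{i:U_i^{(k)}\le x\}$ are nested. Statement (iii) is the classical convergence of the divergence along refining finite partitions that generate the $\sigma$-field (see Gray, 2011). ∎

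The main tool is the next lemma. It says that, up to a factor $e^{\varepsilon n}$, the ranks behave like an i.i.d. sample from a step density, down to a very fine level. The proof combines the change of measure of Stein's lemma with the method of types (see Cover and Thomas, 2006).

**Lemma 5.1** *Assume $I<\infty$ and let $\varepsilon\in(0,1/2]$. There exist $\kappa\in(0,\varepsilon]$, a level $k_0$, a positive density $g$ that is constant on the cells of level $k_0$, and events $\Omega_n$, with the following properties.*

*(i) Almost surely, $\Omega_n$ occurs for all large $n$.*

*(ii) On $\Omega_n$, $\big|\sum_i\log g(\mathbf V_i)-nI\big|\le\varepsilon n$.*

*(iii) Let $J=\lfloor\log_2(\kappa n)\rfloor$, and let $\mathbb Q$ be a law under which $\mathbf V_1,\dots,\mathbf V_n$ are i.i.d. with density $g$. For all large $n$ and every event $E$ determined by the counts $N(C)$ at level $J$,*
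$$\mathbb P\{E\cap\Omega_n\}\le e^{\varepsilon n}\,\mathbb Q\{E\}.$$

**Proof of Lemma 5.1** Choose $k_0$ with $I_{k_0}>I-\varepsilon/8$. Let $g$ be the histogram of $\mu$ at level $k_0$, mixed with a small enough positive proportion of the uniform density. Then $I-\varepsilon/4<\int\log g\,\mathrm d\mu\le I$. Define
$$E'=\Big\{\Big|\sum_i\log g(\mathbf V_i)-nI\Big|\le\frac{\varepsilon n}4\Big\},\qquad \Omega_n=E'\cap\Big\{\sum_i\log c(\mathbf U_i)\le n\Big(I+\frac\varepsilon4\Big)\Big\}.$$
Statement (ii) is clear, and (i) follows from Fact 5.1(ii) and the strong law of large numbers.

Let $\mathbb P_0$ be the law under which the $\mathbf U_i$'s are i.i.d. uniform and the $\mathbf V_i$'s are their normalized ranks. Since $\mathbb P$ has density $\prod_ic(\mathbf U_i)$ with respect to $\mathbb P_0$,
$$\mathbb P\{E\cap\Omega_n\}\le e^{n(I+\varepsilon/4)}\,\mathbb P_0\{E\cap E'\}.$$

Let $\mathbb Q_0$ be the law under which the $\mathbf V_i$'s themselves are i.i.d. uniform. Put $x=n2^{-J}\ge1/\kappa$. The $a$-th dyadic interval of level $J$ contains $n_a$ multiples of $1/n$, with $1\le n_a\le x+1$. For each coordinate, consider the sequence of the intervals that contain the $n$ points. These $d$ sequences are independent under both laws. Under $\mathbb P_0$, each is uniform on a set of $n!/\prod_an_a!$ sequences. Under $\mathbb Q_0$, each is uniform on all $2^{Jn}$ sequences. The inequalities $(m/e)^m\le m!\le e\sqrt m\,(m/e)^m$ give
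$$\frac{2^{Jn}\prod_an_a!}{n!}\le\Big[\Big(1+\frac1x\Big)\big(e\sqrt{x+1}\big)^{1/x}\Big]^n .$$
The bracket tends to $1$ as $x\to\infty$. Hence, for $\kappa$ small enough and $J\ge k_0$,
$$\mathbb P_0\{E\cap E'\}\le e^{\varepsilon n/4}\,\mathbb Q_0\{E\cap E'\}.$$
Finally, $\mathbb Q$ has density $\prod_ig(\mathbf V_i)$ with respect to $\mathbb Q_0$, so $\mathbb Q_0\{E\cap E'\}\le e^{-n(I-\varepsilon/4)}\mathbb Q\{E\}$. The three bounds together prove (iii). ∎

The next lemma shows that a typical branch dies out on uniform data. The tree as a whole need not be subcritical.

**Lemma 5.2** *Apply the rule to $N$ i.i.d. uniform points of $(0,1]^d$, without passing to ranks. Let $q_L(N)$ be the expected fraction of the points that lie in nodes of level $L$. Then $\inf_L\limsup_{N\to\infty}q_L(N)=0$.*

**Proof of Lemma 5.2** The fraction of points in a cell of level $L$ tends to $b^{-L}$ in mean. It is therefore enough to bound the probability that a given cell of level $L$ is a node. Take $L=rk$, and let $C_0,\dots,C_{r-1}$ be its ancestors at levels $0,k,\dots,(r-1)k$. All of them must be rejected. Given the counts at level $ik$, the points in $C_i$ are i.i.d. uniform.

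For bounded lookahead, take $k=\ell$. The decision at $C_i$ is determined by the counts at level $(i+1)k$. The centered and normalized counts on $\mathcal P_\ell(C_i)$ are asymptotically Gaussian, and $C_i$ is not rejected when they lie in a fixed neighborhood of $0$. Thus, for some $\rho<1$, the conditional probability of rejection is at most $\rho$ once $N(C_i)$ is large. This gives $\limsup_Nq_L(N)\le\rho^r$.

For growing lookahead, recall that on uniform data $\chi^2_m$ has mean $b^m-1$ and variance at most $2b^m$. By Chebyshev's inequality, it exceeds $t_m$ with probability at most $2b^{-m}$. The conditional probability that this happens at $C_i$ for some $m\le k$ is at most $2/(b-1)\le2/3$, and this event is determined by the counts at level $(i+1)k$. The probability that it happens for some $m>k$ is at most $b^{-k}$. Hence $\limsup_Nq_L(N)\le(2/3)^r+rb^{-k}$. Let $k$ and then $r$ tend to infinity. ∎

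Two propositions now carry the proof. The first says that $T_n$ is small, and the second that small trees cannot overestimate.

**Proposition 5.1** *If $I<\infty$, then almost surely $T_n$ has $\mathrm o(n)$ occupied leaves.*

**Proof of Proposition 5.1** Fix $\delta\in(0,1)$, and choose $L$ with $\limsup_Nq_L(N)<\delta$. Let $M$ be a large integer. For a cell $A$, define $Y(A)$ as follows. If $N(A)>2bM$, then $Y(A)=N(A)$. Otherwise, grow a tree from $A$ by the rule, and let $Y(A)$ be the number of points in its nodes $L$ levels below $A$.

Suppose that $A$ contains a Poisson number of uniform points, with mean $\nu\in[M,bM]$. Fix $M\ge b^L/\delta$ so large that $\mathbb EY(A)\le\delta\nu$ for all such $\nu$. Since $0\le Y(A)\le N(A)$, we have, for $a\in(0,1]$,
$$\mathbb Ee^{aY(A)}\le1+a\delta\nu+a^2\,\mathbb E\big[N(A)^2e^{N(A)}\big].$$
We can therefore fix $a\in(0,1]$, depending only on $\delta$, $b$ and $M$, such that $\mathbb Ee^{aY(A)}\le e^{2a\delta\nu}$.

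Only now do we apply Lemma 5.1, with $\varepsilon=a\delta/2$. For large $n$, subdivide each cell of level $k_0$ into cells $A$ of a common level such that $n\int_Ag\,\mathrm d\lambda\in[M,bM)$. Call these cells blocks. There are at most $n/M$ of them. Let
$$E=\Big\{\sum_{A\text{ block}}Y(A)>3\delta n\Big\}.$$
For a Poisson process of intensity $ng$, the $Y(A)$'s are independent, and Markov's inequality bounds the probability of $E$ by $e^{-a\delta n}$. This process has exactly $n$ points with probability at least $1/(e\sqrt n)$. Hence $\mathbb Q\{E\}\le e\sqrt n\,e^{-a\delta n}$.

The event $E$ is determined by counts at levels at most $d^{-1}\log_2(n\max g)+L+\ell(2bM)$. Since $d\ge2$, this is less than $J$ for large $n$. By Lemma 5.1 and the Borel–Cantelli lemma, almost surely $E$ fails for all large $n$.

At most $b^Ln/M\le\delta n$ leaves of $T_n$ contain a cell situated $L$ levels below a block. Any other leaf lies more than $L$ levels below some block $A$. In that case $A$ is a node, the subtree of $T_n$ at $A$ is the tree grown from $A$, and the points of the leaf are counted in $Y(A)$. Thus $T_n$ eventually has at most $4\delta n$ occupied leaves. ∎

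Define the *size* of a tree as the number of its occupied leaves plus the number of its internal nodes that contain exactly one point. A tree of size $\mathrm o(n)$ may still have long chains of internal nodes, and the next proof has to account for them.

**Proposition 5.2** *If $I<\infty$, then almost surely every sequence of trees $S_n$ of size $\mathrm o(n)$ satisfies $\limsup_n\hat I(S_n)\le I$.*

**Proof of Proposition 5.2** Fix $\varepsilon\in(0,1/2]$ and use the notation of Lemma 5.1. Form $S_n'$ from $S_n$ by splitting all cells of level less than $k_0$ and deleting all nodes of level larger than $J$. Its size is still $\mathrm o(n)$.

The first operation cannot decrease $\hat I$. As for the second, each side of a cell of level $J$ contains at most $2/\kappa+1$ multiples of $1/n$. So the cell contains at most $2/\kappa+1$ points, and deleting its descendants lowers the contribution of each point to $n\hat I$ by at most $d\log(2/\kappa+1)$. Only $\mathrm o(n)$ occupied cells are concerned, whence $\hat I(S_n)\le\hat I(S_n')+\mathrm o(1)$.

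For a tree $S$ with all its leaves at levels between $k_0$ and $J$, put
$$D(S)=\sum_{C\text{ leaf of }S}N(C)\log\frac{N(C)}{n\int_Cg\,\mathrm d\lambda}.$$
On each leaf, $g$ is constant and $\lambda_n(C)\ge(1-\kappa)^d\lambda(C)$. Therefore, on $\Omega_n$,
$$\hat I(S)\le \frac{D(S)}n+I+(1+2d)\varepsilon. \tag{5.1}$$
Let $E$ be the event that some such tree of size at most $\delta n$ has $D(S)\ge12\varepsilon n$. We show that $\mathbb Q\{E\}\le e^{-2\varepsilon n}$ for small $\delta$ and large $n$.

Call *shape* of $S$ the set of its occupied nodes, and *pattern* the shape together with the counts in its leaves. The pattern determines $D=D(S)$, and by the multinomial formula these counts occur with $\mathbb Q$-probability at most $e^{-D}$.

Suppose that the shape has $r$ internal nodes and $s$ leaves. As in Fact 5.1(i), $D$ is a sum of nonnegative terms, one for each internal node. A node of level at least $k_0$ with at least two points and a single occupied child contributes at least $2\log b$. Fewer than $s$ nodes have several occupied children, and fewer than $b^{k_0}$ have level below $k_0$. By the definition of size, for large $n$,
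$$D\ge2(r-2\delta n)\log b .$$
If also $D\ge12\varepsilon n$, then
$$e^{-D}=e^{-D/4}e^{-3D/4}\le e^{-3\varepsilon n}\,b^{3\delta n}\,b^{-3r/2}. \tag{5.2}$$

Since $b\cdot b^{-3/2}\le1/2$, there is $z\in(0,1)$ with $b^{-3/2}((1+z)^b-1)\le3z/4$. Let $f_h$ be the sum of $b^{-3r/2}(z/4)^s$ over all rooted subtrees of the $b$-ary tree of height at most $h$, where a node may have any subset of its children. Then $f_0=z/4$ and
$$f_{h+1}=z/4+b^{-3/2}\big((1+f_h)^b-1\big),$$
so $f_h\le z$ for all $h$. Consequently, the sum of $b^{-3r/2}$ over all shapes with $s\le\delta n$ is at most $(4/z)^{\delta n}$. Each shape carries at most $\binom{n-1}{s-1}\le(e/\delta)^{\delta n}$ patterns. Summing (5.2), we obtain
$$\mathbb Q\{E\}\le e^{-3\varepsilon n}\Big(\frac{4eb^3}{z\delta}\Big)^{\delta n}\le e^{-2\varepsilon n}$$
for small $\delta$.

By Lemma 5.1 and the Borel–Cantelli lemma, almost surely $E$ fails for all large $n$. Then (5.1) gives $\limsup_n\hat I(S_n)\le I+(13+2d)\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

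### 5.2 Proof of the theorems

*Upper bound.* There is nothing to prove if $I=\infty$. Otherwise, since the rule never splits a cell with one point, $T_n$ has size $\mathrm o(n)$ by Proposition 5.1. Proposition 5.2 gives $\limsup_n\hat I_n\le I$ almost surely. This proves Theorem 3.1(i) and half of Theorem 4.1.

*Lower bound.* Fix $k$. Consider the cells of level less than $k$ on which $\mu$ is not a multiple of $\lambda$. They have positive measure, and their ancestors are of the same kind, so they are the internal nodes of a finite tree $S$.

Let $C$ be one of them. If the lookahead is bounded and $C$ is not blind, then $\mathcal P_\ell(C)$ contains cells of unequal measure. If the lookahead grows, then some $\mathcal P_m(C)$ contains cells of unequal measure, and $\ell(N(C))\ge m$ eventually. In both cases, by Fact 5.1(ii), one of the statistics used at $C$ tends to infinity almost surely. Hence $T_n$ eventually contains $S$, and $\hat I_n\ge\hat I(S)$.

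On every leaf of $S$ of level less than $k$, $\mu$ is a multiple of $\lambda$. Therefore $\hat I(S)\to I_k$ almost surely. Letting $k\to\infty$ completes the proofs of Theorem 3.1(ii) and Theorem 4.1.

*Blind cells.* Let $I<\infty$, and let $C$ be a blind cell of level $j$. Then $\mu(C)>0$ and, for some $k$,
$$\Gamma=\sum_{C'\in\mathcal P_k(C)}\mu(C')\log\frac{b^k\mu(C')}{\mu(C)}>0 .$$
Form $S_n$ from $T_n$ by splitting all ancestors of $C$, and all cells needed to make the members of $\mathcal P_k(C)$ nodes. This adds a bounded number of splits, so $\limsup_n\hat I(S_n)\le I$ almost surely. If $C$ is not rejected, no cell contained in $C$ is an internal node of $T_n$. On that event, Fact 5.1 gives
$$\hat I_n\le\hat I(S_n)-\Gamma+\mathrm o(1)\le I-\Gamma+\mathrm o(1),$$
where the error terms tend to $0$ almost surely.

It remains to bound the probability of that event from below. For $\eta>0$, consider the event that $|N_U(A)-n\mu(A)|<\eta\sqrt n$ for all cells $A$ of level $j+\ell$. By the central limit theorem, its probability has a positive lower limit. On this event, Fact 5.1(ii) gives $|N(A)-n\mu(A)|\le K(\eta\sqrt n+1)$ for all cells of level at most $j+\ell$, with $K$ depending only on $j$, $\ell$ and $d$. Since $C$ is balanced, $\chi^2_m(C)\le t_m$ for all $m\le\ell$ when $\eta$ is small and $n$ is large. This proves Theorem 3.1(iii) with $\varepsilon=\Gamma/2$. ∎

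## 6 Proof of Theorem 3.2

### 6.1 Notation and preliminary results

From now on, the assumptions of Theorem 3.2 are in force. The letter $K$ denotes positive constants that may change from line to line, and $\Lambda=\log n$. A cell $C$ of level $j$ has side $h=2^{-j}$ and center $\mathbf z_C$. We fix a small $\gamma\in(0,1/8)$, to be chosen later, and call $C$ a *middle cell* if $n^{-1/2+\gamma}\le h\le n^{-1/8}$. The middle levels are the levels of these cells.

For $h\ge n^{-1/2}$, the event $\mathbf V_i\in C$ is the same as $\mathbf U_i\in\hat C$, where $\hat C$ is the rectangle obtained by replacing each endpoint $x\in(0,1)$ of a side of $C$ by the $\lfloor nx\rfloor$-th order statistic of the corresponding coordinate. The sample points that supply these order statistics at level $j$ are the *pivots* of level $j$. A cell of level $j$ contains at most two of them.

Let $\mathcal F_j$ be generated by the pivots of level $j$, their indices, and the cell of level $j$ to which each other point belongs. These $\sigma$-fields increase with $j$. Given $\mathcal F_j$, the other points are independent, and each has law $\mu$ conditioned on its rectangle. Indeed, once the pivots are fixed, an admissible assignment of the other points to cells is a product event.

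Let $H$ be the event that every rectangle $R\subset[0,1]^2$ satisfies
$$\big|\#\{i:\mathbf U_i\in R\}-n\mu(R)\big|\le\Lambda\sqrt{n\mu(R)}+\Lambda^2 .$$
Then $\mathbb P\{H\}\to1$. To see this, apply Bernstein's inequality to the $\mathrm O(n^4)$ rectangles with corners on the grid of mesh $1/n$, and sandwich $R$ between two of them. Applying the inequality that defines $H$ to strips, and then to $\hat C$, shows that on $H$, for large $n$ and all cells with $h\ge n^{-1/2}$,
$$\begin{aligned}&\text{the corners of }\hat C\text{ are within }K\Lambda n^{-1/2}\text{ of those of }C,\\&\text{the side lengths of }\hat C\text{ are within }K\Lambda\sqrt{h/n}\text{ of }h,\\&|N(C)-n\mu(C)|\le K\Lambda^2\sqrt n\,h .\end{aligned}\tag{6.1}$$
Let $H_j\in\mathcal F_j$ be the event that (6.1) holds at all levels up to $j$. Thus $H\subset H_{j+1}\subset H_j$. On $H_j$, middle cells of level $j$ have $N(C)=nh^2c(\mathbf z_C)(1+\mathrm o(1))$, uniformly.

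Give each point of $C$ the vector $(\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2)$, where $\epsilon_k=1$ in the upper half of $C$ in direction $k$, and $\epsilon_k=-1$ in the lower half. Let $Z(C)$ be the sum of these vectors divided by $\sqrt{N(C)}$. Then $\chi^2_1(C)=|Z(C)|^2$. Its approximate mean will be
$$m(C)=h^2\sqrt{\frac n{c}}\ \Big(\frac{\partial_1c}4,\ \frac{\partial_2c}4,\ \frac{h\,\partial_1\partial_2c}{16}\Big),\quad\text{evaluated at }\mathbf z_C .$$

**Fact 6.1**

*(i) For all $\mathbf z\in C$, the ratio of $|m(C)|$ to $\sqrt n\,h^2(|\nabla c(\mathbf z)|+h)$ lies in $[1/K,K]$. Consequently, $\sum_{C'\subset C}|m(C')|^2\le K|m(C)|^2$, where the sum is over all cells contained in $C$.*

*(ii) For $y>0$, $\int(1+y|\nabla c|)^{-2}\,\mathrm d\lambda\le K/y$.*

*(iii) On $H$, for large $n$, every cell with $h>n^{-1/8}$ is rejected.*

**Proof** Statement (i) holds because $\nabla c$ is Lipschitz and $|\nabla c|+|\partial_1\partial_2c|$ is bounded away from $0$.

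For (ii), cover the square by finitely many rectangles on each of which either $|\nabla c|$ or $|\partial_2\partial_1c|$ is bounded away from $0$. Integrating first in $u_2$ gives $\lambda\{|\nabla c|<x\}\le Kx$ for all $x>0$, and (ii) follows.

For (iii), by Taylor's formula, the average of $c\cdot(\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2)$ over a rectangle with sides $h_1,h_2=\mathrm O(h)$ is
$$\Big(\frac{h_1\partial_1c}4,\ \frac{h_2\partial_2c}4,\ \frac{h_1h_2\,\partial_1\partial_2c}{16}\Big)+\mathrm o(h^2), \tag{6.2}$$
uniformly, with signs and derivatives taken relative to its center. Hence every small enough cell has two children whose measures differ by at least $h^4/K$. The same holds for the finitely many other cells, since $c$ is constant on no cell and no cell is blind. When $h>n^{-1/8}$, the error in the counts in (6.1) is $\mathrm o(nh^4)$. Thus $\chi_1^2(C)\ge nh^6/K\to\infty$. ∎

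### 6.2 Proof of the theorem

Let $j^\star=\lfloor\log_{16}n\rfloor$, so that $\sqrt n/4<4^{j^\star}\le\sqrt n$. This is the level at which signal and noise are comparable. Fix an integer $A\ge1$, and set
$$j_-=j^\star-2A,\qquad j_+=j^\star+A,\qquad s_j=n16^{-j}w .$$
The constants $K$ below do not depend on $A$. We write $\mathcal E$ for any sum of a term $\mathrm o_{\mathbb P}(\sqrt n)$, for fixed $A$, and a term $R$ with $\mathbb E|R\mathbf 1_H|\le K4^{-A}\sqrt n$.

Let $\Sigma$ be the total gain of the internal nodes of $T_n$ of level less than $j_+$. The first four steps show that, for every $t>0$,
$$\Sigma=\sum_{i=1}^n\log c(\mathbf U_i)+\sum_{-\infty<j<j_+}4^j\int\psi(s_j)\,\mathrm d\lambda+\mathcal E. \tag{6.3}$$

**Step 1: early stops.** Let $\Sigma_0$ be the total gain of all cells of level less than $j_-$. For $C$ of level $j_-$, let $W(C)$ be the total gain of the internal nodes of level less than $j_+$ in the tree grown from $C$. The difference $\Sigma_0+\sum_CW(C)-\Sigma$ is nonnegative. It is at most the sum of $G(C')$ over all pairs $C'\subset C$ such that $C$ is not rejected, $C$ has level less than $j_-$, and $C'$ has level less than $j_+$.

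On $H$, only middle cells $C$ can occur, by Fact 6.1(iii). By the Cauchy–Schwarz inequality and Corollary 7.1(i)–(ii), a pair contributes at most $K(1+|m(C)|)^{-2}(1+|m(C')|^2)$ to the expectation on $H$. By Fact 6.1(i)–(ii), the total is at most
$$K\sum_{0\le j<j_-}\ \sum_{C\text{ of level }j}\frac{|m(C)|^2+4^{j_+-j}}{(1+|m(C)|)^2}\le K\sum_{0\le j<j_-}\Big(4^j+4^{j_+}\frac{4^j}{\sqrt n}\Big)\le K4^{-A}\sqrt n .$$
Thus $\Sigma=\Sigma_0+\sum_CW(C)+\mathcal E$.

**Step 2: the full grid.** With sums over the cells of level $j_-$, whose side we denote by $h$,
$$\Sigma_0=\sum_CN(C)\log\frac{N(C)}{n\mu(\hat C)}+\sum_CN(C)\log\frac{\mu(\hat C)}{\lambda(\hat C)}+\sum_CN(C)\log\frac{\lambda(\hat C)}{\lambda_n(C)}\ \overset{\text{def}}{=}\ \mathrm I+\mathrm{II}+\mathrm{III}.$$

The term $\mathrm I$ is nonnegative. Since the divergence is bounded by the chi-square distance, the same sum taken at the first middle level is $\mathrm O(n^{1/4}\Lambda^4)$ on $H$. By Corollary 7.1(iv), its increment from level $j$ to level $j+1$ has expectation at most $K4^j$ on $H$. Hence $\mathrm I=\mathcal E$.

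The term $\mathrm{III}$ is the sum, over the two coordinates, of $\sum_an_a\log(n\omega_a/n_a)$, where $n_a$ and $\omega_a$ are the count and the width of the $a$-th strip. Expand the logarithm. The linear terms cancel because $\sum_an\omega_a=\sum_an_a$. By (6.1), the remainder is $\mathrm O(\Lambda^2/h)=\mathrm o(\sqrt n)$ on $H$.

Next, $\sum_i\log c(\mathbf U_i)-\mathrm{II}=\sum_i\log(c(\mathbf U_i)/\bar c_i)$, where $\bar c_i$ is the average of $c$ over the rectangle containing $\mathbf U_i$. On $H_{j_-}$, each summand is $\mathrm O(h)$. So the pivots contribute $\mathrm O(1)$, and the variance of the sum given $\mathcal F_{j_-}$ is $\mathrm O(nh^2)=\mathrm o(n)$. By Taylor's formula, a point of $\hat C$ that is not a pivot has conditional mean $h^2(|\nabla\log c(\mathbf z_C)|^2/24+\mathrm o(1))$. The sum is therefore $\frac23nh^2\int w\,\mathrm d\lambda+\mathrm o_{\mathbb P}(\sqrt n)$. Altogether,
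$$\Sigma_0=\sum_i\log c(\mathbf U_i)-\frac12\sum_{j\ge j_-}4^j\int s_j\,\mathrm d\lambda+\mathcal E. \tag{6.4}$$

**Step 3: the critical levels.** Apply Lemma 7.1, with $D=3A$, to the cells $C$ of level $j_-$. For $C'\subset C$ of level $j<j_+$, we have $|m(C')|^2=s_j(\mathbf z_C)+\mathrm o(1)$, which is bounded for fixed $A$. Define $W^\circ(C)$ like $W(C)$, but with the gains replaced by $|Z^\circ(C')|^2/2$ and with rejection meaning $|Z^\circ(C')|^2>t$.

By Lemma 7.1 and (7.1), $(W(C)-W^\circ(C))\mathbf 1_H\to0$ in probability, uniformly in $C$. Here we use that the approximating Gaussian laws do not charge the spheres $|z|^2=t$. Both variables are bounded in $L^2$ on $H$, so the convergence also holds in $L^1$.

On $H_{j_-}$, and given $\mathcal F_{j_-}$, the $W^\circ(C)$'s are independent with bounded variances. By the Gaussian approximation, their means are
$$\frac12\sum_{j_-\le j<j_+}4^{j-j_-}\,\tau\big(s_j(\mathbf z_C)\big)\prod_{j_-\le i<j}p\big(s_i(\mathbf z_C)\big)+\mathrm o(1).$$
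There are $4^{j_-}\le\sqrt n$ cells. Chebyshev's inequality and a Riemann sum yield
$$\sum_CW(C)=\frac12\sum_{j_-\le j<j_+}4^j\int\tau(s_j)\prod_{j_-\le i<j}p(s_i)\,\mathrm d\lambda+\mathrm o_{\mathbb P}(\sqrt n). \tag{6.5}$$

**Step 4: collecting terms.** We have $\Pi(s_j)=\Pi(s_{j_-})\prod_{j_-\le i<j}p(s_i)$. By Lemma 7.2(i) and Fact 6.1(ii), replacing the product in (6.5) by $\Pi(s_j)$ changes the sum by at most
$$K\int\frac{4^{j_+}+4^{j_-}s_{j_-}}{1+s_{j_-}}\,\mathrm d\lambda\le K4^{j_+}\frac{4^{j_-}}{\sqrt n}+K4^{j_-}\le K4^{-A}\sqrt n .$$
The same bound holds for the terms $j\ge j_+$ in (6.4). Since $\psi$ is bounded, it also holds for $\sum_{j<j_-}4^j\int|\psi(s_j)|\,\mathrm d\lambda$. Adding (6.4) and (6.5) now proves (6.3).

**Step 5: the case $\alpha<1/4$.** Fix $\alpha'\in(\alpha,1/4)$. By Lemma 7.2, $\psi$ is bounded and $|\psi(s)|\le Ks^a$ on $[0,1]$ for some $a>1/2$. So the series defining $B$ converges absolutely and uniformly on $[1,16]$. A shift of the index gives $B(16x)=B(x)$. By Lemma 7.2(ii), the terms $j\ge j_+$ of $\sqrt n\,B(n)$ have total absolute value at most $K(4^{-A}+(4\alpha')^A)\sqrt n$.

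It remains to bound the gains at levels $j\ge j_+$. For a middle cell of level $j$, we have $|m(C)|^2\le K16^{j^\star-j}$. By Corollary 7.1(iii), there is a constant $A_0$ such that, for large $n$ and $j\ge j^\star+A_0$,
$$\mathbb P\{C\text{ is rejected},\,H_{j+1}\mid\mathcal F_j\}\le\alpha' .$$
The event on the left belongs to $\mathcal F_{j+1}$. Conditioning successively along the ancestors of a middle cell $C$ of level $j\ge j^\star$, we get
$$\mathbb P\{C\text{ is a node},\,H_j\}\le K(\alpha')^{j-j^\star}. \tag{6.6}$$
Together with Corollary 7.1(i), this bounds the expected total gain on $H$ of the middle nodes of level at least $j_+$ by $K(4\alpha')^A\sqrt n$.

By (6.6), the expected number of nodes on $H$ at the last middle level is at most $K\sqrt n\,(4\alpha')^{(1/4-\gamma)\log_2n}$. Each contains at most $Kn^{2\gamma}$ points. The total gain of its subtree is at most $2\Lambda$ per point, because occupied cells have $\lambda_n\ge n^{-2}$. Choose $\gamma$ so small that $2\gamma<(1/4-\gamma)\log_2(1/(4\alpha'))$. Then these subtrees contribute $\mathrm o_{\mathbb P}(\sqrt n)$.

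Combine these bounds with (6.3), and let $n$ and then $A$ tend to infinity. This gives
$$\sqrt n\,(\hat I_n-I)-B(n)=\frac1{\sqrt n}\sum_{i=1}^n\big(\log c(\mathbf U_i)-I\big)+\mathrm o_{\mathbb P}(1),$$
and (i) follows from the central limit theorem.

**Step 6: the case $\alpha\ge1/4$.** We have $n\hat I_n\ge\Sigma$. Moreover, $\tau\ge t\alpha$, and $\Pi(s_j)\ge\alpha^{j-j^\star}\Pi(w)$ for $j\ge j^\star$. Since $w>0$ almost everywhere, $\int\Pi(w)\,\mathrm d\lambda>0$. Each of the $A$ levels $j^\star\le j<j_+$ therefore contributes at least $\sqrt n/K$ to the sum over $j$ in (6.3) through the term $\tau\Pi/2$. All remaining terms of that sum total at least $-K\sqrt n$. Hence
$$n(\hat I_n-I)\ge\sum_i\big(\log c(\mathbf U_i)-I\big)+(A/K-K)\sqrt n+\mathcal E .$$
As $A$ is arbitrary, (ii) follows.

**Step 7: the average bias.** For $\alpha<1/4$, Fubini's theorem and a change of variables give
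$$\int_1^{16}B(x)\frac{\mathrm dx}x=\beta(t)\int\sqrt w\,\mathrm d\lambda,\qquad\text{where}\quad\beta(t)=\int_0^\infty s^{-3/2}\psi(s)\,\mathrm ds .$$
The function $\beta$ does not depend on $c$. For each $s>0$, $\psi(s)$ is continuous and strictly decreasing in $t$. By dominated convergence, so is $\beta$.

As $t\to\infty$, $\psi(s)\downarrow-s/2$, so $\beta(t)\to-\infty$. At $\alpha=1/4$, Lemma 7.2(ii) gives $\psi(s)\ge\sqrt s/K-s/2$ on $(0,1]$. By monotone convergence, $\beta(t)\to+\infty$ as $\alpha\uparrow1/4$. Thus $\beta$ has exactly one zero, which proves (iii). ∎

## 7 Some technical results

We keep the notation of Section 6. The first lemma shows that, inside a middle cell, cutting at ranks is nearly the same as cutting at midpoints.

Fix $D\ge1$ and a middle cell $C$ of level $j$. Subdivide $\hat C$ by halving its sides $D$ times. A descendant $C'\in\mathcal P_k(C)$, $0\le k<D$, corresponds to one rectangle of this subdivision. Sum the vectors $(\epsilon_1,\epsilon_2,\epsilon_1\epsilon_2)$ over the $\mathbf U_i$'s in that rectangle that are not pivots of level $j$, with signs taken relative to its center. Let $Z^\circ(C')$ be this sum divided by $\sqrt{4^{-k}N(C)}$.

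**Lemma 7.1** *On $H_j$, and conditionally on $\mathcal F_j$, the following statements hold uniformly over middle cells $C$.*

*(i) The families $(Z^\circ(C'))_{C'}$ attached to different cells of level $j$ are independent.*

*(ii) $Z^\circ(C')$ has mean $m(C')+\mathrm o(|m(C)|)$. After centering, the family has bounded fourth moments and converges in law to a standard Gaussian vector.*

*(iii) Let $\rho=\sqrt{4^kN(C')/N(C)}$, which equals $1$ for $k=0$ and is $1+\mathrm o(1)$ on $H_{j+D}$. Then $(\rho Z(C')-Z^\circ(C'))\mathbf 1_{H_{j+D}}\to0$ in $L^4$.*

**Proof of Lemma 7.1** Statement (i) follows from the conditional independence of the points.

By (6.1), the rectangle corresponding to $C'$ has sides $2^{-k}h(1+\mathrm o(1))$, and its center is within $K\Lambda n^{-1/2}=\mathrm o(h)$ of $\mathbf z_{C'}$. The formula for the mean follows from (6.2), Fact 6.1(i), and $N(C)=nh^2c(\mathbf z_C)(1+\mathrm o(1))$.

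The family is a normalized sum of at least $N(C)-2\ge n^{2\gamma}/K$ bounded i.i.d. vectors. The $4^D$ smallest rectangles have conditional probabilities $4^{-D}(1+\mathrm O(h))$. The coordinates of the summands are Haar functions, which are orthonormal for the uniform law. So the covariance matrix tends to the identity, and (ii) follows from the central limit theorem for triangular arrays.

For (iii), work on $H_{j+D}$. By (6.1), the actual cuts of the first $D$ generations lie within $K_D\Lambda\sqrt{h/n}$ of the halving lines, where $K_D$ depends on $D$. Let $\Delta$ be the number of points of $\hat C$, other than pivots of level $j$, within that distance of a halving line. The sums that define $Z(C')$ and $Z^\circ(C')$ differ by at most $K(\Delta+1)$. Given $\mathcal F_j$, the variable $\Delta$ is binomial with mean
$$\mathrm O\big(N(C)\Lambda/\sqrt{nh}\big)=\mathrm O\big(\Lambda\sqrt h\sqrt{N(C)}\big)=\mathrm o\big(\sqrt{N(C)}\big).$$
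The $L^4$ norm of a binomial variable is at most a constant times one plus its mean. This proves (iii). ∎

**Corollary 7.1** *Let $C$ be a middle cell of level $j$. Uniformly, for large $n$:*

*(i) $\mathbb E[G(C)^2\mathbf 1_{H_{j+1}}\mid\mathcal F_j]\le K(1+|m(C)|)^4$.*

*(ii) $\mathbb P\{C\text{ is not rejected},H_{j+1}\mid\mathcal F_j\}\le K(1+|m(C)|)^{-4}$.*

*(iii) If $j\ge j^\star$, then $\mathbb P\{C\text{ is rejected},H_{j+1}\mid\mathcal F_j\}\le p(|m(C)|^2)+\mathrm o(1)$.*

*(iv) $\mathbb E\Big[\mathbf 1_{H_{j+1}}\sum_{C'\in\mathcal P_1(C)}N(C')\log\dfrac{N(C')\mu(\hat C)}{N(C)\mu(\hat C')}\ \Big|\ \mathcal F_j\Big]\le K$.*

**Proof of Corollary 7.1** For each child, $\lambda_n(C')/\lambda_n(C)=1/4+\mathrm O(1/(nh))$. Bounding the divergence by the chi-square distance, and expanding it to second order, we get on $H_{j+1}$
$$G(C)\le K(1+|Z(C)|^2),\qquad G(C)=\tfrac12|Z(C)|^2+\mathrm o(1)\ \text{ for bounded }Z(C). \tag{7.1}$$
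Apply Lemma 7.1 with $D=1$. On $H_{j+1}$, $Z(C)$ is the sum of an $\mathcal F_j$-measurable vector $m(C)+\mathrm o(|m(C)|)$ and a vector with bounded conditional fourth moment. This gives (i), and Markov's inequality gives (ii). For $j\ge j^\star$, $m(C)$ is bounded, and the Gaussian approximation gives (iii).

The sum in (iv) is at most
$$\frac K{N(C)}\sum_{C'\in\mathcal P_1(C)}\Big(N(C')-N(C)\frac{\mu(\hat C')}{\mu(\hat C)}\Big)^2 .$$
Replace $\hat C'$ by the corresponding quarter of $\hat C$, and discard the pivots of level $j$. As in the proof of Lemma 7.1, the count changes by at most $\Delta+2$, and the term subtracted from it changes by $\mathrm o(\sqrt{N(C)})$. What remains is a centered binomial variable with variance at most $N(C)$. This proves (iv). ∎

**Lemma 7.2**

*(i) For all $s\ge0$, $\tau(s)\le s+3$, $1-\Pi(s)\le K/(1+s)$ and $|\psi(s)|\le K$. Moreover, $\Pi$ is nondecreasing, and it is positive on $(0,\infty)$.*

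*(ii) For every $\alpha'\in(\alpha,1)$, there is a constant $K$ such that $\Pi(s)\le Ks^{\log_{16}(1/\alpha')}$ for all $s>0$. Also, $\Pi(s)\ge s^{\log_{16}(1/\alpha)}/K$ for $s\in(0,1]$.*

**Proof of Lemma 7.2** The function $p$ is continuous and increasing, with $p(0)=\alpha>0$. A Gaussian tail bound gives $1-p(s)\le K/(1+s)$. Summing along the sequence $16^ks$ proves the statements on $\Pi$ in (i). Since $s+3-t\le\tau(s)\le s+3$, the identity
$$2\psi(s)=\big(\tau(s)-s\big)-\tau(s)\big(1-\Pi(s)\big)$$
shows that $\psi$ is bounded.

In (ii), the upper bound is trivial for $s>1$. For $s\le1$, all but a bounded number of the first $\lceil\log_{16}(1/s)\rceil$ factors of $\Pi(s)$ are at most $\alpha'$. This gives the upper bound. Each of these factors is at least $\alpha$, and the product of the remaining ones is at least $\Pi(1)$. This gives the lower bound. ∎

## References

T.B. Berrett, R.J. Samworth and M. Yuan. Efficient multivariate entropy estimation via $k$-nearest neighbour distances. *The Annals of Statistics*, 47:288–318, 2019.

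G. Biau and L. Devroye. Cellular tree classifiers. *Electronic Journal of Statistics*, 7:1875–1912, 2013.

T.M. Cover and J.A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

G.A. Darbellay. An estimator of the mutual information based on a criterion for conditional independence. *Computational Statistics & Data Analysis*, 32:1–17, 1999.

G.A. Darbellay and I. Vajda. Estimation of the information by an adaptive partitioning of the observation space. *IEEE Transactions on Information Theory*, 45:1315–1321, 1999.

L. Devroye and J. Hamdan. Estimating monotone densities by cellular binary trees. arXiv:2203.08006, 2022.

A.M. Fraser and H.L. Swinney. Independent coordinates for strange attractors from mutual information. *Physical Review A*, 33:1134–1140, 1986.

R.M. Gray. *Entropy and Information Theory*, second edition. Springer, 2011.

L. Györfi and E.C. van der Meulen. Density-free convergence properties of various estimators of entropy. *Computational Statistics & Data Analysis*, 5:425–436, 1987.

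A. Lachmann, F.M. Giorgi, G. Lopez and A. Califano. ARACNe-AP: gene network reverse engineering through adaptive partitioning inference of mutual information. *Bioinformatics*, 32:2233–2235, 2016.

G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *The Annals of Statistics*, 24:687–706, 1996.

A. Papana and D. Kugiumtzis. Evaluation of mutual information estimators for time series. arXiv:0904.4753, 2009.

J. Silva and S. Narayanan. Nonproduct data-dependent partitions for mutual information estimation: strong consistency and applications. *IEEE Transactions on Signal Processing*, 58:3497–3511, 2010.

J. Silva and S. Narayanan. Complexity-regularized tree-structured partition for mutual information estimation. *IEEE Transactions on Information Theory*, 58:1940–1952, 2012.

Q. Wang, S.R. Kulkarni and S. Verdú. Divergence estimation of continuous distributions based on data-dependent partitions. *IEEE Transactions on Information Theory*, 51:3064–3074, 2005.
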